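# Predictive distributions that mimic three frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exchangeable forecaster mimics the frequency $t$ if, at every sample size, observing a proportion $t$ of successes leads to probability $t$ for the next event. We ask how few frequencies can be mimicked before all of them must be. We consider priors on $(0,1)$ that are proper after one success and one failure. Two frequencies never suffice, while three force Haldane's prior unless they have the form $t,\frac12,1-t$. The result survives approximation: errors that decay at a sufficiently high exponential rate at three non-exceptional frequencies force an Incomplete Beta shape over an interval containing them. We bound the critical rate from below. The bound is asymptotically exact for triples that shrink to a point other than $\frac12$ with an irrational limiting spacing ratio. We also obtain a four-line characterisation of Beta priors and a consequence for finite populations, and we show that no finite set of interior frequencies suffices for three or more outcomes.

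## 1 Introduction

Conditional probabilities can be asserted directly as prior information, leaving coherence to determine what else has been asserted with them. Lad and Sanfilippo (2019) study a forecaster whose predictive probability equals the observed frequency whenever that frequency lies in a plausible interval. At one sample size this is a modest commitment. Their Corollary 1 shows that, if it is maintained at all larger sample sizes, the mimicked interval must spread toward the whole of $(0,1)$.

A forecaster might hope to escape this conclusion by restricting the subdomain much further, to a few isolated frequencies. The present article determines which subdomains allow the escape.

**Notation:** Events $E_1,E_2,\dots$ are regarded exchangeably, $S_N$ is the sum of the first $N$, and $p_{a,N}=P(E_{N+1}\mid S_N=a)$. A *prior* is a nonzero Borel measure $\mu$ on $(0,1)$ with $\int\theta(1-\theta)\,d\mu<\infty$. It need not be proper or have a density. It specifies
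$$
p_{a,N}=\frac{\int\theta^{a+1}(1-\theta)^{N-a}\,d\mu}{\int\theta^{a}(1-\theta)^{N-a}\,d\mu},\qquad 0<a<N .
$$
*Haldane's prior* is any positive multiple of $d\theta/[\theta(1-\theta)]$. It gives $p_{a,N}=a/N$ throughout. Its normalised restriction to a compact interval is the *Incomplete Beta* distribution with shape parameters $(0,0)$. A *frequency* is a rational $t\in(0,1)$, and $N$ is *admissible* for $t$ if $tN$ is a positive integer. A triple of frequencies is *symmetric* if it has the form $t,\frac12,1-t$.

**Example:** The apiarist of Lad and Sanfilippo accepts observed frequencies of swarm cells between $.25$ and $.60$. Suppose two more cautious colleagues each accept only three values from this range, but accept them however many hives have been inspected. The first chooses $.40,.50,.60$ and the second chooses $.25,.40,.60$.

**Assertion structure:** Each colleague asserts
$$
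p_{t_iN,N}=t_i\qquad\text{for } i=1,2,3\text{ and all admissible }N. \tag{1}
$$
We shall find that the first may still choose any prior whatever over $[.40,.50]$. The second has no freedom left, and must also forecast $.99$ after seeing 99 successes in 100 hives.

Section 2 converts mimicking into a reflection property of the prior. Section 3 describes all priors that mimic two frequencies. Section 4 contains the main theorem, the list of possible subdomains, and the analysis of the critical rate, with some algebra deferred to an Appendix. Section 5 addresses Beta priors, finite populations and multiple outcomes. Since the main theorem covers approximate mimicking, we need a measure of accuracy.

**Definition 1.** A prior $\mu$ *mimics* $t$ if $p_{tN,N}=t$ for every admissible $N$. Its *mimicking exponent* at $t$ is
$$
\kappa_\mu(t)=\liminf_{N\to\infty}\ -\frac1N\log|p_{tN,N}-t|\ \in[0,\infty],
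$$
with $N$ running through admissible values.

The nearest statistical results assume a linear forecast over a whole range of data. Lad, Deely and Piesse (1995) treat all interior frequencies, and Lad and Sanfilippo treat an interval of them. Diaconis and Ylvisaker (1979) characterise conjugate priors by linear posterior expectation. The sufficientness postulate (Zabell, 1982) derives linearity when there are at least three outcomes. In contrast, (1) constrains at most three forecasts at each sample size. Berti, Crimaldi, Pratelli and Rigo (2009) study how fast predictive and empirical distributions merge. Here we reason in the opposite direction, from the rate to the prior.

Several of our tools come from dynamics. Jaming and Kellay (2013) use reflections along parallel chords to show that, on many curves, two projections determine a finite absolutely continuous measure. Lemma 1 adapts their reflection lemma, and the impropriety in Theorem 1 parallels their wandering interval argument. See Tabachnikov (2021) for other uses of these reflections. Lemma 2 is a local form of Sullivan's expansion argument for conformal measures, described by Deroin, Kleptsyn and Navas (2008). Combining a dilation with a commutator close to the identity is an idea familiar from Nakai (1994). We prove everything we need of these tools.

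## 2 Preliminary technical review

### 2.1 Reflections of the log odds line

Write $x=\log[\theta/(1-\theta)]$ and $\psi(x)=\log(1+e^x)$, so that $\theta=\psi'(x)$. Let $x_t$ be the log odds of $t$. We regard priors as measures on the $x$ line, where Haldane's prior is a multiple of $dx$. Data with frequency $t$ have likelihood proportional to $e^{-NK_t}$, where
$$
K_t(x)=t\log\frac t\theta+(1-t)\log\frac{1-t}{1-\theta}=\psi(x)-\psi(x_t)-t(x-x_t).
$$
For $0<\kappa\le\infty$, let $B_t(\kappa)$ be the open interval $\{K_t<\kappa\}$.

The chord of the graph of $\psi$ from $x$ to $y$ has slope $\int_0^1\psi'(x+s(y-x))\,ds$. This function is analytic, has positive partial derivatives, and runs through $(0,1)$ as $y$ varies. Hence there is a unique $y=\sigma_t(x)$ for which the slope is $t$. It is analytic in $(t,x)$ and strictly increasing in $t$.

The *reflection* $\sigma_t$ is a decreasing involution that preserves $K_t$. Its only fixed point is $x_t$, where its derivative is $-1$. In particular $\sigma_{1/2}(x)=-x$. Differentiating $K_t\circ\sigma_t=K_t$ gives
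$$
\bigl(\psi'(\sigma_tx)-t\bigr)\,\sigma_t'(x)=\psi'(x)-t. \tag{2}
$$
Put $\omega=(1-t)/t$. If $\sigma_t(u)=-w$, then $K_t(u)=K_t(-w)$ rearranges to
$$
w-\omega u=(1+\omega)\,[\psi(-u)-\psi(-w)]. \tag{3}
$$
Consequently, for some $\varepsilon>0$,
$$
\sigma_t(x)=\begin{cases}-\omega x+O(e^{-\varepsilon|x|}),&x\to+\infty,\\ -x/\omega+O(e^{-\varepsilon|x|}),&x\to-\infty.\end{cases} \tag{4}
$$
Implicit differentiation of (3) gives the same bound for the first two derivatives of the remainders.

### 2.2 Mimicking as a reflection property

Say that a diffeomorphism $g$ *respects* a measure $\mu$ on a set $W$ if
$$
\mu(gA)=\int_A|g'|\,d\mu\qquad\text{for all bounded Borel }A\subset W.
$$
When no set is named, $W$ is the whole line. Every $g$ respects $dx$, and it respects $f\,dx$ if $f\circ g=f$. If $g$ respects $\mu$, it also respects the total variation measure $|\mu-c\,dx|$. By the chain rule, the property passes to compositions wherever each factor has it.

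**Lemma 1.** *Let $\mu$ be a prior, $t$ a frequency, and $0<\kappa\le\infty$.*

*i.) If $\kappa_\mu(t)\ge\kappa$, then $\sigma_t$ respects $\mu$ on $B_t(\kappa)$.*

*ii.) The converse holds if $x_t$ is in the support of $\mu$.*

*iii.) The prior mimics $t$ if and only if $\sigma_t$ respects it.*

*Proof.* We have
$$
p_{tN,N}-t=\frac{\int(\theta-t)e^{-NK_t}\,d\mu}{\int e^{-NK_t}\,d\mu}. \tag{5}
$$
Let $d$ be the denominator of $t$. Let $\tau$ be the image of the finite signed measure $(\theta-t)e^{-dK_t}\mu$ under $u=e^{-dK_t}$. For $N=(k+1)d$, the numerator in (5) is the moment $m_k=\int u^k\,d\tau$.

Each level set of $K_t$ is a pair $\{x,\sigma_tx\}$, on which $\theta-t$ has opposite signs. So $\tau$ vanishes on $(e^{-d\kappa},1]$ exactly when $|\theta-t|\mu$ is invariant under $\sigma_t$ on $B_t(\kappa)$. By (2), this holds exactly when $\sigma_t$ respects $\mu$ there.

Suppose $\kappa_\mu(t)\ge\kappa$. The denominators in (5) are bounded, so $\limsup|m_k|^{1/k}\le e^{-d\kappa}$. The transform $\int(z-u)^{-1}d\tau(u)=\sum m_kz^{-k-1}$ therefore continues analytically to $|z|>e^{-d\kappa}$. Stieltjes inversion shows that $\tau$ vanishes on $(e^{-d\kappa},1]$, proving (i).

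Conversely, if $\tau$ vanishes there, the numerator is $O(e^{-N\kappa})$, and is zero when $\kappa=\infty$. If $x_t$ is in the support, the denominator is $e^{-o(N)}$. This proves (ii) and (iii). ∎

**Comments:** The proof applies to any locally finite measure $\nu$ and any arithmetic progression of exponents. Thus $\sigma_t$ respects $\nu$ whenever $\int(\theta-t)e^{-zK_t}d\nu$ converges absolutely and vanishes along an infinite increasing arithmetic progression of values $z$.

**Numerical Example:** Take the Incomplete Beta prior over $[.25,.60]$ and $t=.40$. The values of $K_t$ at the endpoints are about $.054$ and $.081$. The reflection respects the prior until $B_t(\kappa)$ passes the first endpoint, so the mimicking exponent is about $.054$.

### 2.3 A covering criterion

**Lemma 2.** *Let $J\subset J'$ be compact intervals of positive length. Let $\gamma_1,\dots,\gamma_m$ be $C^2$ maps of $J'$ into itself, with $0<\gamma_i'<1$ and $J\subset\bigcup_i\gamma_iJ$. If they all respect a prior $\mu$ on $J'$, then $\mu=c\,dx$ on $J'$ for some $c\ge0$.*

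*Proof.* By Lebesgue's differentiation theorem for measures, there are $x\in J$ and $c\ge0$ such that $\nu=|\mu-c\,dx|$ satisfies $\nu([x-r,x+r])=o(r)$. For each $n$, the covering supplies a composition $\gamma$ of $n$ of the maps with $x\in\gamma J$.

The successive images of $J'$ have geometrically decreasing lengths, and each $\log\gamma_i'$ is Lipschitz. So the oscillation of $\log\gamma'$ on $J'$ is bounded independently of $n$. Hence $\gamma'\ge|\gamma J'|/C$ on $J'$ for a fixed $C$, and
$$
\nu(J')\le C\,\frac{\nu(\gamma J')}{|\gamma J'|}\longrightarrow0 .
$$
This proves the lemma. ∎

## 3 The space of priors that mimic two frequencies

Fix frequencies $s<t$, and put $I=[x_s,x_t]$ and $T=\sigma_t\sigma_s$. Since reflections increase with their parameter, $Tx>\sigma_s\sigma_sx=x$ for all $x$. Also $I\cup\sigma_tI=[x_s,Tx_s]$. The images of $I$ under the group generated by $\sigma_s$ and $\sigma_t$ therefore tile the line, and each orbit meets $I$ exactly once.

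By (4), with $\lambda=e^{x_t-x_s}>1$, the map $T$ is asymptotic to $\lambda x$ at $+\infty$ and $T^{-1}$ is asymptotic to $\lambda x$ at $-\infty$. The errors and their first two derivatives are exponentially small.

**Theorem 1.** *Every nonzero finite measure on $I$ is the restriction of exactly one prior that mimics $s$ and $t$, and all such priors arise in this way. Each has infinite mass in both tails, and satisfies $\int e^{-\varepsilon|x|}d\mu<\infty$ for every $\varepsilon>0$. If $s$ or $t$ equals $\frac12$, the prior also mimics $1-s$ and $1-t$.*

*Proof.* By Lemma 1 we seek measures respected by both reflections. On the tile $gI$ such a measure must be given by $\mu(gA)=\int_A|g'|\,d\mu$ for $A\subset I$. These prescriptions agree at shared endpoints, since each reflection has derivative $-1$ at its fixed point. The chain rule shows that the resulting measure is respected.

The iterates $T^nx$ escape geometrically, so $(T^n)'$ is comparable to $\lambda^{|n|}$ on $[x_s,Tx_s)$. For large $|n|$, the image of this interval under $T^n$ thus has both mass and distance from the origin comparable to $\lambda^{|n|}$. The claims about the tails follow, and they show that $\mu$ is a prior.

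Finally, a prior that mimics $\frac12$ is invariant under $x\mapsto-x$. It therefore mimics $1-t$ whenever it mimics $t$. ∎

We also need a local version of the uniqueness statement. Put
$$
U(\kappa)=B_s(\kappa)\cup I\cup B_t(\kappa).
$$

**Lemma 3.** *The set $U(\kappa)$ contains $B_r(\kappa)$ for every $r\in[s,t]$. Suppose $\sigma_s$ and $\sigma_t$ respect $\mu$ on $B_s(\kappa)$ and $B_t(\kappa)$, respectively. If $\mu=c\,dx$ on $I$, then $\mu=c\,dx$ on $U(\kappa)$.*

*Proof.* Since $\partial K_r(x)/\partial r=x_r-x$, a point of $B_r(\kappa)$ to the right of $I$ lies in $B_t(\kappa)$, and one to the left lies in $B_s(\kappa)$. This gives the first claim.

It also shows that $\sigma_t$ respects $\mu$ on the part of $U(\kappa)$ in the $n$th tile to the right of $I$. It carries that part into the intersection of $U(\kappa)$ with the $(n-1)$th tile to the left, counting $I$ as tile zero. The reflection $\sigma_s$ acts correspondingly on the left. Induction on $n$ completes the proof. ∎

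## 4 Issues of rigidity

Now fix frequencies $t_1<t_2<t_3$. Write $x_i,\sigma_i,B_i,\omega_i$ for the associated objects, so that $\omega_1>\omega_2>\omega_3$. Define $I$, $T$ and $U(\kappa)$ from the outer pair $t_1,t_3$. A *word* will mean a finite composition of the three reflections.

### 4.1 A hexagon that fails to close

Consider the word
$$
h=(\sigma_2\sigma_3\sigma_1)^2 .
$$
It follows six consecutive chords, using each slope twice. If the graph of $\psi$ were a conic, Pascal's theorem would make $h$ the identity. In our case the linear factors in (4) cancel, giving
$$
h^{\pm1}(x)=x+O(e^{-\varepsilon x})\qquad(x\to+\infty), \tag{6}
$$
with the same bound on two derivatives of the remainder.

**Lemma 4.** *If $h$ has arbitrarily large positive fixed points, then the triple is symmetric.*

*Proof.* A fixed point $u_3$ gives a closed hexagon
$$
u_3\xrightarrow{\sigma_1}-w_2\xrightarrow{\sigma_3}u_1\xrightarrow{\sigma_2}-w_3\xrightarrow{\sigma_1}u_2\xrightarrow{\sigma_3}-w_1\xrightarrow{\sigma_2}u_3 .
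$$
So for each permutation $(i,j,k)$ of $(1,2,3)$, equation (3) reads
$$
w_k-\omega_iu_j=(1+\omega_i)\,[\psi(-u_j)-\psi(-w_k)].
$$
Multiply by $\omega_k$ times the sign of the permutation, and add the six equations. The left sides cancel, because $\omega_kw_k$ is symmetric in $i,j$ and $\omega_i\omega_ku_j$ is symmetric in $i,k$. With indices taken modulo 3, what remains is
$$
\sum_j(\omega_{j+1}-\omega_{j-1})\,\psi(-u_j)=\sum_j\omega_j(\omega_{j+1}-\omega_{j-1})\,\psi(-w_j). \tag{7}
$$

Let $z=u_3/\omega_3$ tend to infinity through fixed points. By (4), $u_j=\omega_jz+o(1)$ and $w_k=\omega_i\omega_jz+o(1)$. Since $\psi(-u)\sim e^{-u}$, the two sides of (7) are dominated by the terms in $u_3$ and $w_1$:
$$
(\omega_1-\omega_2)\,e^{-\omega_3z}\ \sim\ \omega_1(\omega_2-\omega_3)\,e^{-\omega_2\omega_3z}.
$$
The exponents must agree, so $\omega_2=1$. The coefficients must then agree, so $\omega_1\omega_3=1$. These equations say that $t_2=\frac12$ and $t_1+t_3=1$. ∎

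### 4.2 Three frequencies determine the interval

**Theorem 2.** *Let $t_1<t_2<t_3$ be frequencies that do not form a symmetric triple. There is a finite $\kappa_0$, depending only on the triple, such that the following are equivalent for every prior $\mu$ and every $\kappa\in(\kappa_0,\infty]$:*

*i.) $\kappa_\mu(t_i)\ge\kappa$ for $i=1,2,3$;*

*ii.) $\kappa_\mu(t)\ge\kappa$ for every frequency $t\in[t_1,t_3]$;*

*iii.) on $U(\kappa)$, the prior equals $c\,d\theta/[\theta(1-\theta)]$ for some $c>0$.*

*In particular, only Haldane's prior mimics all three frequencies.*

**Comments:** For finite $\kappa$ the prior is unrestricted outside $U(\kappa)$, so many proper priors satisfy these conditions. Lad and Sanfilippo obtain the Incomplete Beta density as the limit of their Strict and Linear completions. Theorem 2 shows that this shape is compulsory, over the interval in question, for anyone who mimics just three suitable frequencies accurately enough.

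*Proof.* Define $\kappa_0$ as the infimum of the values $\kappa$ for which (i) forces $\mu$ to be a multiple of $dx$ on $I$. The main task is to show that $\kappa_0$ is finite.

**Step 1: a word whose iterates contract.** By Lemma 4, one of the maps $g=h^{\pm1}$ satisfies $gx>x$ for all large $x$. Choose $X$ so that $gx>x$ and $T'(x)>1$ on $[X-1,\infty)$. Choose $Y\ge g^2X$ so large that $J=[X,Y]$ contains $T^{n_0}I$ for some $n_0$. Put $J'=[X-1,Y+1]$.

The interiors of the intervals $g^jJ$, $j\ge0$, cover $(X,\infty)$. For some $m$ we have $J'\subset[X-1,g^m(X-1))$. So no point lies in more than $m$ of the intervals $g^jJ'$, and by (6) their lengths tend to zero. The variation of $\log(g^j)'$ over $J'$ is at most
$$
m\int_{X-1}^\infty|g''/g'|\,dx,
$$
which is finite by (6). It follows that $\sup_{J'}(g^j)'\to0$.

**Step 2: a finite covering.** Fix $x\in J$. For large $n$, choose $j$ with $T^nx$ in the interior of $g^jJ$. Then $j\to\infty$ with $n$. Since $T'>1$ on $[X-1,\infty)$, for large $n$ we have
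$$
g^jJ'\subset[T^nx-1,T^nx+1]\subset T^n[x-1,x+1].
$$
The word $\gamma=T^{-n}g^j$ therefore maps $J'$ into itself. It satisfies $0<\gamma'\le(g^j)'<1$ there, and $x$ is interior to $\gamma J$. By compactness, finitely many such words $\gamma_1,\dots,\gamma_r$ satisfy $J\subset\bigcup_l\gamma_lJ$.

**Step 3: finiteness of $\kappa_0$.** Apply these words to $J'$, and $T^{n_0}$ to $I$, one reflection at a time. All points visited lie in a bounded set that does not depend on $\mu$. Take a finite $\kappa$ for which this set lies in every $B_i(\kappa)$.

If (i) holds, Lemma 1 shows that each $\gamma_l$ respects $\mu$ on $J'$, and that $T^{n_0}$ respects it on $I$. Lemma 2 gives $\mu=c\,dx$ on $J'$, and hence on $I$. Thus $\kappa_0<\infty$.

**Step 4: the equivalences.** Let $\kappa>\kappa_0$ and assume (i). By Lemma 3, $\mu=c\,dx$ on $U(\kappa)$.

Suppose $c=0$. At frequency $t_i$, the posterior concentrates on the points of the support where $K_{t_i}$ is least. Its mean tends to $t_i$, so there must be nearest support points on both sides of $U(\kappa)$, with equal values of $K_{t_i}$. The chord joining these two points would then have slope $t_i$ for each $i$, which is impossible. Hence $c>0$, proving (iii).

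Lemmas 1(ii) and 3 show that (iii) implies (ii), and (ii) includes (i). The last sentence of the theorem is the case $\kappa=\infty$. ∎

### 4.3 The possible subdomains

**Corollary 1.** *The sets that occur as the set of all frequencies mimicked by a prior are exactly these: the empty set, any single frequency, any pair not containing $\frac12$, any symmetric triple, and the set of all frequencies.*

*Proof.* Any four frequencies include a triple that is not symmetric. Theorem 2 and the last sentence of Theorem 1 therefore exclude every set not listed.

A point mass realises the empty set or a singleton, according as its location is irrational or rational. Haldane's prior realises the full set.

For the other cases, apply Theorem 1 to a nonconstant density on $[x_s,x_t]$. The resulting prior is not Haldane's. With $t=\frac12$ it mimics exactly $s,\frac12,1-s$. If neither $s$ nor $t$ is $\frac12$, a third frequency can be mimicked only if $s+t=1$ and that frequency is $\frac12$. Choosing a density that is not even excludes this. ∎

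### 4.4 The critical rate

The decreasing map $\sigma_2\sigma_3\sigma_1$ has a unique fixed point $v_1$. Put $v_2=\sigma_1v_1$ and $v_3=\sigma_3v_2=\sigma_2v_1$. These points give a triangle inscribed in the graph of $\psi$, with sides of slopes $t_1,t_2,t_3$. Since reflections increase with their parameter, $v_1=\sigma_2v_3<\sigma_3v_3=v_2$ and $v_2=\sigma_1v_1<\sigma_2v_1=v_3$. Hence
$$
v_1<x_1<v_2<x_3<v_3 .
$$
Define
$$
\kappa^*=K_{t_2}(v_1)=K_{t_2}(v_3).
$$
This is the Chernoff information between the Bernoulli distributions at the outer vertices.

**Theorem 3.** *Let $\kappa_0$ be the infimum defined in the proof of Theorem 2.*

*i.) For every triple that is not symmetric, $\kappa_0\ge\kappa^*$. For each $\kappa\in(0,\kappa^*)$ there is a proper prior satisfying condition (i) of Theorem 2 but not condition (iii).*

*ii.) Suppose a sequence of triples shrinks to a point $t\in(0,1)$ with $t\ne\frac12$, and $(t_2-t_1)/(t_3-t_1)$ tends to an irrational number. Then*
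$$
\kappa_0\ \sim\ \kappa^*\ \sim\ \frac{(t_3-t_1)^2}{2t(1-t)} .
$$

*Proof of (i).* Let $\kappa<\kappa^*$. The closure of $B_2(\kappa)$ lies inside $W=(v_1,v_3)$. Form a graph on $W$ by joining $x$ to $\sigma_1x$ on $(v_1,v_2)$, to $\sigma_3x$ on $(v_2,v_3)$, and to $\sigma_2x$ on $B_2(\kappa)$. Each vertex has at most two neighbours, and those outside $B_2(\kappa)$ have at most one. So each connected component has at most two vertices outside $B_2(\kappa)$.

Take three disjoint open intervals in $W\setminus B_2(\kappa)$. For each, form the union of the components that meet it. These three Borel sets have positive Lebesgue measure and empty common intersection. One of them, say $A$, therefore has less than full measure in $W$.

The function $f=1+1_A$ is constant on components. Extend $f\,dx$ from $I$ to the line by Theorem 1. The extension agrees with $f\,dx$ on $W$, because the first two kinds of edge fold $W$ into $I$. For the same reason, $f$ is not almost everywhere constant on $I$.

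Restrict the extension to a bounded interval containing $U(\kappa)$, and normalise. Each $\sigma_i$ respects the resulting proper prior on $B_i(\kappa)$, and Lemma 1(ii) completes the argument. ∎

**Proof structure for (ii):** After magnification, the reflections become Euclidean and generate an irrational rotation between the outer vertices. Just above the rate $\kappa^*$, the word $h$ becomes usable near $v_1$. A third order calculation shows that it or its inverse is a weak contraction. The rotation supplies a second contraction with a nearby fixed point, so Lemma 2 applies. The Appendix gives the complete argument.

## 5 Extensions and a limitation

### 5.1 Four lines characterise the Beta priors

Write $p(a,b)=p_{a,a+b}$ for the forecast after $a$ successes and $b$ failures. Consider a line of direction $(t,1-t)$ in the $(a,b)$ plane that contains lattice points, where $t$ is a frequency. Call it *steady, with value $t$*, if $p(a,b)=t$ at all but finitely many of its lattice points with $a,b\ge1$. Along a steady line, further data that match the forecast leave it unchanged.

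A prior of *Beta form*, $c\,\theta^{\alpha-1}(1-\theta)^{\beta-1}d\theta$, makes every such line through $(-\alpha,-\beta)$ steady. Up to a change of signs, this is the picture of concurrent lines in Appendix 2 of Lad and Sanfilippo. The next theorem assumes neither concurrency nor a linear forecasting rule.

**Theorem 4.** *A prior that is neither a point mass nor of Beta form has at most three steady lines. If it has three, they are concurrent and their values form a symmetric triple.*

*Conversely, for each symmetric triple there is a proper prior, not of Beta form, that agrees with Laplace's rule $(a+1)/(N+2)$ whenever that rule takes one of the three values.*

*Proof.* Suppose a steady line of value $t$ passes through $(-\alpha,-\beta)$. Its lattice points are $z(t,1-t)-(\alpha,\beta)$, with $z$ in an arithmetic progression. By the comment after Lemma 1, $\sigma_t$ respects
$$
\nu=\theta^{-\alpha}(1-\theta)^{-\beta}\mu .
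$$
Any other steady line passes through $(-\alpha+c,-\beta-c)$ for some real $c$. Its reflection then respects $e^{cx}\nu$.

If two distinct steady lines have the same value $t$, then $\sigma_t$ respects both $\nu$ and $e^{cx}\nu$ with $c\ne0$. This gives $\sigma_tx=x$ almost everywhere for $\nu$, so $\mu$ is a point mass. Distinct steady lines therefore have distinct values.

Given three steady lines, take $(-\alpha,-\beta)$ to be the intersection of two of them. Then $\nu$ is one of the measures constructed in Theorem 1. If the third line had $c\ne0$, the measure $e^{cx}\nu$ would have finite mass in one tail and infinite mass in the other. This is impossible, because the third reflection respects it, exchanges the tails, and has bounded derivative by (4).

So the lines are concurrent, and $\nu$ mimics their three values. Unless these form a symmetric triple, Theorem 2 makes $\nu$ Haldane's prior, and $\mu$ has Beta form. Four values always include a triple that is not symmetric.

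For the converse, let $\nu$ extend a nonconstant step density on $[x_t,0]$, as in Theorem 1 for the pair $t,\frac12$. Normalise $\theta(1-\theta)\nu$. Its forecast at $(a,b)$ is the forecast of $\nu$ at $(a+1,b+1)$, as required. ∎

### 5.2 Finite populations

The rigidity can also be expressed without assuming a prior or infinite extendibility.

**Corollary 2.** *Let $t_1<t_2<t_3$ be a triple that is not symmetric, with common denominator $N_0$. Fix integers $a>t_2N_0$ and $b>(1-t_2)N_0$, and $\varepsilon>0$. For all sufficiently large $M$, every strictly positive exchangeable distribution over $M+1$ events that satisfies (1) for $N\le M$ has*
$$
\Bigl|\,p(a,b)-\frac a{a+b}\Bigr|<\varepsilon .
$$

*Proof.* Otherwise, take counterexamples with $M\to\infty$ along which every $p(i,j)$, $i,j\ge0$, converges. Use the same symbols for the limits. The conditional distributions of future events given the data $(i,j)$ converge to an infinite exchangeable distribution. By de Finetti's theorem it has a mixing probability $\pi_{i,j}$ on $[0,1]$, with mean $p(i,j)$.

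We have $p(i,j+1)\le p(i,j)$. This is trivial if $p(i,j)=1$. Otherwise $\pi_{i,j+1}$ is proportional to $(1-\theta)\pi_{i,j}$, and this reweighting cannot raise the mean.

Put $(a_0,b_0)=N_0(t_2,1-t_2)$ and $\pi=\pi_{a_0,b_0}$, which has mean $t_2$. If $\pi$ were carried by $\{0,1\}$, then $p(i,b_0)=1$ for every $i>a_0$. This would give
$$
t_3=p\bigl(t_3N_0,(1-t_3)N_0\bigr)\ge p(t_3N_0,b_0)=1,
$$
which is false.

So the restriction of $\pi$ to $(0,1)$ is a prior. Its forecast at $(i,j)$ is $p(a_0+i,b_0+j)$ for $i,j\ge1$. It has steady lines of values $t_1,t_2,t_3$ through $(-a_0,-b_0)$. The proof of Theorem 4 identifies it as a multiple of $\mathrm{Beta}(a_0,b_0)$. Thus $p(a,b)=a/(a+b)$, contradicting the choice of the sequence. ∎

### 5.3 A cautionary result for more than two outcomes

For $k$ outcomes, Haldane's prior is Lebesgue measure in the $k-1$ log odds coordinates. Its predictive vector equals the observed frequency vector whenever all counts are positive.

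**Theorem 5.** *Let $k\ge3$, and let $D$ be a finite set of rational frequency vectors with positive components. Some prior other than Haldane's, with a smooth, positive and bounded density in the log odds coordinates, mimics every member of $D$ at every admissible sample size.*

*Proof.* Write the likelihood at frequency vector $t$ as a multiple of $e^{-NK_t}$. We seek a nonzero differential operator $L=\sum_{|\gamma|\le m}c_\gamma(x)\partial^\gamma$, on some ball in $\mathbb R^{k-1}$, with
$$
L\bigl[(\theta_j-t_j)e^{-NK_t}\bigr]=0\qquad\text{for all }N,\ \ j\le k,\ \ t\in D .
$$
After multiplication by $e^{NK_t}$, the left side is a polynomial in $N$ of degree at most $m$. The requirement thus consists of $k(m+1)|D|$ homogeneous linear equations, with smooth coefficients, in $\binom{m+k-1}{k-1}$ unknowns.

Since $k\ge3$, there are more unknowns than equations for large $m$. On a small ball where the rank is maximal, there is a smooth solution that vanishes nowhere. Choose a test function $\chi$ supported in that ball with $L^*\chi\ne0$, where $L^*$ is the formal adjoint. Integration by parts shows that $1+\varepsilon L^*\chi$ is the required density for small $\varepsilon>0$. ∎

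## 6 Concluding Comments

For events regarded exchangeably, a subdomain that is mimicked at every sample size has at most three points or contains every frequency. The three-point subdomains are exactly the symmetric triples. At any other triple, sufficiently accurate mimicking already determines the prior, up to scale, over the whole intervening interval.

The bound of three depends on the shape of the Bernoulli likelihood. For normal observations with unknown mean $x$, the prior density $2+\cos\pi x$ is symmetric about every integer, and so it mimics every integer sample mean. The bound also depends on having only two outcomes, which is the case in which the sufficientness postulate imposes no restriction.

We have not determined $\kappa_0$ for an individual triple. Nor does Theorem 3(ii) cover triples that shrink to $\frac12$ or have a rational limiting spacing ratio.

## Appendix. Algebraic details of the proof of Theorem 3(ii)

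**Magnification.** Put $\delta=x_3-x_1$ and $y=(x-x_1)/\delta$. This affine change of coordinate does not affect whether a word respects a measure. Let $\rho\in(0,1)$ be the irrational limiting ratio.

In the $y$ coordinate, $\sigma_i$ converges in $C^2$ on bounded sets to $r_i(y)=2c_i-y$, where $(c_1,c_2,c_3)=(0,\rho,1)$. Also
$$
K_{t_i}/\delta^2\to\tfrac12t(1-t)(y-c_i)^2 .
$$
The vertices $v_1,v_2,v_3$ converge to $\rho-1,\ 1-\rho,\ 1+\rho$. Since $\delta\sim(t_3-t_1)/[t(1-t)]$, the stated asymptotic value of $\kappa^*$ follows.

**The derivative of $h$.** Work for the moment in the $x$ coordinate, and write $V=\psi''=\theta(1-\theta)$. Suppose a reflection $\sigma$ carries $u$ to $w$, with midpoint $m$ and difference $d=w-u$. Differentiating the chord slope gives
$$
|\sigma'(u)|=\frac{\int_{-1/2}^{1/2}(\frac12-s)V(m+sd)\,ds}{\int_{-1/2}^{1/2}(\frac12+s)V(m+sd)\,ds}=\frac{1-q}{1+q},
$$
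where, with all functions evaluated at $m$,
$$
q=\frac{V'}{6V}\,d+\Bigl(\frac{V'''}{240V}-\frac{V'V''}{144V^2}\Bigr)d^3+O(d^5).
$$
Now use $\log|\sigma'|=-2q-\frac23q^3+O(q^5)$ and
$$
\log\frac{V(w)}{V(u)}=(\log V)'\,d+(\log V)'''\,\frac{d^3}{24}+O(d^5).
$$
Together these yield
$$
\log|\sigma'(u)|=-\frac13\log\frac{V(w)}{V(u)}+\frac{Q(m)}{1620}\,d^3+O(d^5), \tag{8}
$$
where
$$
Q=9\frac{V'''}V-45\frac{V'V''}{V^2}+40\frac{V'^3}{V^3}.
$$
The equation $Q=0$ is Monge's classical differential equation for conics. In our case $V'=V(1-2\theta)$, $V''=V(1-6V)$ and $V'''=V(1-2\theta)(1-12V)$. So
$$
Q=(1-2\theta)(4+2V),
$$
which vanishes only at $\theta=\frac12$.

Sum (8) twice around the triangle. The logarithms cancel. The three differences are asymptotic to $2(1-\rho)\delta$, $2\rho\delta$ and $-2\delta$. Hence
$$
\log h'(v_1)=(b+o(1))\,\delta^3,\qquad b=-\tfrac4{135}\,Q(x_t)\,\rho(1-\rho)\ne0 .
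$$

The function $\log h'(x)$ is analytic in $(x,x_1,x_2,x_3)$. It vanishes whenever two of the $x_i$ coincide, since $h$ is then the identity. It therefore equals $\prod_{i<j}(x_j-x_i)$ times an analytic function. The product is asymptotic to $\rho(1-\rho)\delta^3$, so continuity of the other factor gives
$$
\log h'(y)=(b+o(1))\,\delta^3\qquad\text{uniformly for bounded }y. \tag{9}
$$

**Usable words.** Return to the $y$ coordinate. Fix $\eta\in(0,1)$, put $\kappa=(1+3\eta)^2\kappa^*$, and suppose $\mu$ satisfies condition (i) of Theorem 2. Sufficiently far along the sequence,
$$
B_i(\kappa)\supset[c_i-1-2\eta,\ c_i+1+2\eta].
$$
Call a word *legal at $y$* if, when its limit is applied to $y$, each $r_i$ acts at a point within distance 1 of $c_i$. The $r_i$ are isometries. So a fixed word that is legal at $y$ eventually respects $\mu$ on $[y-\eta,y+\eta]$. Here and below, "eventually" does not depend on $\mu$. The inverse of a legal word is legal at the image point.

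Both $h$ and $h^{-1}$ are legal at $y_0=\rho-1$. On $[\rho-1,\rho+1)$ define
$$
Ry=\begin{cases}r_2r_1y=y+2\rho,&y<1-\rho,\\ r_2r_3y=y+2\rho-2,&y\ge1-\rho.\end{cases}
$$
Each word shown is legal where it is used. The map $R$ is rotation by $2\rho$ modulo 2, so all its forward orbits are dense. In particular, some word $g$ is legal at $y_0$ and has as its limit the translation by a number $\ell\in(0,\eta/4)$.

**Two contractions.** The words $h$ and $\tilde h=ghg^{-1}$ fix opposite endpoints of $J=[v_1,gv_1]$. They and their inverses eventually respect $\mu$ on $J$. We have
$$
\log\tilde h'(gy)=\log h'(y)+\log g'(hy)-\log g'(y).
$$
Here $hy-y=O(\delta^3)$ by (9), while $g'\to1$ and $g''\to0$ on bounded sets. So $\tilde h$ also satisfies (9), with the same $b$.

Replace both words by their inverses if $b>0$. Their derivatives on $J$ then eventually lie in $(\frac12,1)$. Each maps $J$ into itself, and their two images cover $J$. Lemma 2, with $J'=J$, gives $\mu=c\,dy$ on $J$.

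**Conclusion.** The interval $J$ converges to $[y_0,y_0+\ell]$. Every point of $[0,1]$ is carried into $(y_0,y_0+\ell)$ by some power of $R$. By compactness, $[0,1]$ is covered by finitely many small intervals, each of which is eventually carried into $J$ by a fixed word that respects $\mu$ there.

Hence $\mu=c\,dy$ on $[0,1]$, which is the interval $I$. Eventually, then, $\kappa_0\le(1+3\eta)^2\kappa^*$. Since $\eta$ was arbitrary, part (i) completes the proof. ∎
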